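# Classification with Indirect Data: Exactly When Consistency Extends over the Feature Space

Claude

*Autonomous unpublished manuscript*

## Abstract

An input is to be classified by a property of the distribution of a measurement taken at that input. Brown used a variance bound to pass from consistency at a single input to consistency away from the decision boundary. For every dominated measurement model and every Borel property, we give a necessary and sufficient condition for a consistent classifier to exist, both with and without the boundary. When one exists, a list of direct classifiers is strongly consistent. It follows that the variance may grow like the square of the mean but no faster, and that with two measurements per input no moment assumption is needed.

## 1 Introduction

We study a classification problem in which the class is never observed. The data $X=\{(\phi_i,\mu_i)\}_{i\le N}$ are i.i.d. The feature $\phi\in\mathbb R^d$ has an unknown law $\nu$. The measurement $\mu$ lies in a Polish space $M$ and has an unknown conditional law $Q_\phi$.

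A *model* consists of a set $\mathcal P$ of laws on $M$ and two disjoint Borel sets of laws $\mathcal P_+,\mathcal P_-\subset\mathcal P$. It is *dominated* if all its laws have densities with respect to one $\sigma$-finite measure. This always holds when $M$ is countable. A *problem* is any $\nu$ together with any measurable map $\phi\mapsto Q_\phi\in\mathcal P$. The target is

$$
C^*(\phi)=\begin{cases}y&\text{if }Q_\phi\in\mathcal P_y,\quad y=\pm1,\\ 0&\text{otherwise,}\end{cases}\tag{1}
$$

where $0$ means that either answer is accepted. In Brown's formulation [1], $\mathcal P_+$ consists of the laws for which a real property, such as a packet loss rate, lies in a set $A$.

A feature of class $y=\pm1$ is *interior* if $C^*=y$ holds $\nu$-almost everywhere on some neighborhood of it. The supported, non-boundary features of [1] are interior. A measurable, possibly randomized rule $C_N$ is *fully consistent* if, in every problem and for an independent $\phi\sim\nu$,

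$$
\lim_{N\to\infty}P\{C_N(\phi)=-C^*(\phi)\}=0.\tag{2}
$$

It is *interior consistent* if (2) holds when only errors at interior features are counted. Either kind of consistency is *strong* if, at almost every feature counted, there are almost surely only finitely many errors. Strong consistency implies the corresponding form of (2) by dominated convergence.

Brown maps each measurement to a number $z_i=\alpha(\mu_i)\tau-\beta(\mu_i)$, a weight $w_i=|z_i|$ and a label $o_i=\operatorname{sign}z_i$. He then minimizes an increasing function of

$$
J(C)=\sum_i w_i\,\mathbf 1\{C(\phi_i)\ne o_i\}\tag{3}
$$

over a family that can represent $C^*$. His main theorem asserts that the minimizer is consistent off the boundary if $\operatorname{sign}\sum_i z_i$ is consistent at each single feature. The proof also assumes a uniform bound on the conditional variance. It compares one classifier at a time with $C^*$, so it implicitly needs a capacity restriction as well.

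Three lines of work bear on this theorem. The first studies objectives such as (3). It includes level set estimation by cost-sensitive classification [2], the characterization of universal uniform convergence [3], and optimal rates under label noise [4]. These results start from a loss whose expectation already identifies the target.

The second estimates the conditional law or its mean, following Stone [5]; see [6, 7] for recent extensions. It handles continuous properties, and means under integrability conditions on the joint law. For level sets, flat parts at the threshold have been handled under smoothness assumptions [8].

The third concerns repeated measurements from one law, that is, a single feature. Le Cam and Schwartz [9] characterized consistent estimability there. Dembo and Peres [10] showed that classes contained in disjoint weak $F_\sigma$ sets can be told apart, with a converse for $L^r$ densities, $r>1$.

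This paper gives the exact criterion across the feature space, which to our knowledge is new. It covers discontinuous properties, needs no representative family, and has a converse that applies to all learning rules. We use it to find the sharp form of Brown's variance assumption and to determine what replicated measurements add.

## 2 Scores at a Single Feature

This section states the criterion, which involves only the laws available at one feature. Write $Qs=\int s\,dQ$ and $\|Q-R\|=\sup_B|Q(B)-R(B)|$.

Data collected near a feature come from a mixture of the laws at nearby features. Near a feature of class $y$, these laws belong to

$$
\mathcal K_y=\mathcal P\quad\text{(full version)},\qquad \mathcal K_y=\mathcal P_y\quad\text{(interior version)}.
$$

The definitions below are made for either version. For $F\subset\mathcal P_y$ and $0<t<1$, put

$$
H_t(F)=\overline{\operatorname{conv}}\,\{(1-t)Q+tQ':Q\in F,\ Q'\in\mathcal K_y\},\tag{4}
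$$

with closure in total variation. Call $F$ *safe* if $H_t(F)\cap\mathcal P_{-y}=\emptyset$ for some $t$. Subsets of safe sets are safe. Since $F\subset\mathcal K_y$, the set $H_t(F)$ contains $F$ and increases with $t$. Separation of convex hulls goes back to Le Cam and Kraft [11], and testing with contamination neighborhoods to Huber [12].

We also need a form of the condition from which a classifier can be built. A *score* is a Borel function $s:M\to[-1,1]$. A *clause* is a label $y$ together with a sequence of scores $s_1,s_2,\dots$, with repetitions allowed.

- The clause *accepts* $Q$ if $Qs_l\ge0$ for all $l$.
- It is *sound* if it accepts no law in $\mathcal P_{-y}$.
- It *protects* $Q$ if, for some $t\in(0,1)$, it accepts $(1-t)Q+tQ'$ for every $Q'\in\mathcal K_y$.

A *score list* is a sequence of sound clauses $(y_j,(s_{jl})_l)$ such that, for both $y$, each law in $\mathcal P_y$ is protected by a clause with label $y$.

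**Theorem 1** *In either version, a dominated model has a score list if and only if each of $\mathcal P_+$ and $\mathcal P_-$ is a countable union of safe sets.*

The proofs of all theorems and corollaries are in Appendix A.

## 3 Classification over All Features

We now turn a score list into a classifier. Partition $\mathbb R^d$ into dyadic cubes of side $2^{-r_N}$, where $r_N=\lfloor(\log_2N)/(4d)\rfloor$. Let $I_N(\phi)$ be the cube containing $\phi$, and let $\epsilon_N=N^{-1/8}$. For a score $s$ define

$$
B_{N,s}(\phi)=\operatorname{sign}\sum_{i:\,\phi_i\in I_N(\phi)}\big(s(\mu_i)+\epsilon_N\big),\tag{5}
$$

with ties resolved as $+1$. This is a direct classifier in Brown's sense. It minimizes (3), with $z_i=s(\mu_i)+\epsilon_N$, over the classifiers that are constant on each cube.

The *list rule* finds the first $j\le N$ such that $B_{N,s_{jl}}(\phi)=+1$ for all $l\le N$, and outputs $y_j$. If there is no such $j$, it outputs $+1$. Choosing the first unrefuted hypothesis is a device from single-feature testing [13, 10].

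**Theorem 2** *Fix the full or the interior version. For a dominated model the following are equivalent.*

1. *Some rule is consistent.*
2. *Some rule is consistent on the problems with $\nu$ uniform on $[0,1)^d$.*
3. *Each of $\mathcal P_+$ and $\mathcal P_-$ is a countable union of safe sets.*
4. *A score list exists.*

*In any model, dominated or not, the rule built from a score list is strongly consistent.*

Failure of the condition is severe. Call a problem with uniform $\nu$ a *step problem* if $Q_\phi$ is a step function of the first coordinate, with finitely many steps. If statement 3 fails, the proof shows that, for every $\epsilon>0$, a rule consistent on step problems has error above $1-\epsilon$ infinitely often on some other problem. In the interior version, $C^*$ is constant in that problem.

Our first consequence concerns Brown's statistic $z$, which we take as the measurement. Write $m(Q)=Qz$.

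**Theorem 3** *Let $\mathcal P$ be a Borel set of laws on $\mathbb R$ with finite variance, and let $\mathcal P_y=\{Q\in\mathcal P:y\,m(Q)>0\}$.*

*(a) If $Qz^2\le B\{1+(Q|z|)^2\}$ throughout $\mathcal P$ for some $B$, there is a strongly and fully consistent list rule.*

*(b) Let $V:[0,\infty)\to(0,\infty)$ be nondecreasing, and let $\mathcal P$ be the set of all laws with variance at most $V(|m(Q)|)$. If $V(m)=O(m^2)$ as $m\to\infty$, part (a) applies. Otherwise no rule is even interior consistent.*

Part (a) includes Brown's assumption, whether the bound is placed on the variance of $w$ or of $z$. It does not require $z$ to be integrable under the joint law. Once the continuity argument in its proof is made, a consistent rule for (a) could also be obtained from [5]. Part (b) shows that single-feature consistency alone is insufficient for any method, because $\operatorname{sign}\sum_i z_i$ is consistent at every law in $\mathcal P_\pm$, whatever $V$ is.

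In this generality, one minimization of (3) over a representative family cannot replace the list rule. Let $a_k=(-4)^k$ and $Q_k=\frac23\delta_{a_k}+\frac13\delta_{a_{k+1}}$ for $k\ge0$. Then $m(Q_k)=-\frac23a_k$, and the variance is $\frac{25}2m(Q_k)^2$. Moreover,

$$
\sum_{k\text{ even}}3\cdot2^{-k-2}Q_k=\tfrac12\delta_1+\sum_{k\text{ odd}}3\cdot2^{-k-2}Q_k .
$$

All components on the left have negative mean, and all on the right have positive mean. Thus problems with $C^*\equiv-1$ and $C^*\equiv+1$ can have the same marginal law of measurements. Minimizing (3) over the two constant classifiers fails on one of them, however the weights and labels are computed from the measurements.

Next suppose that each feature comes with $k$ conditionally independent measurements. This replaces each law $Q$ of the model by its power $Q^k$. We say that *$k$ replicates suffice* if the resulting model has a strongly and fully consistent list rule.

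**Theorem 4**

*(a) Two replicates suffice if each $\mathcal P_y$ is covered by countably many weakly closed sets that miss $\mathcal P_{-y}$.*

*(b) Two replicates suffice when $\mathcal P$ is the set of all laws on $\mathbb R$ and*

$$
\mathcal P_y=\Big\{Q:\ Q^n\Big(y\sum_{i\le n}z_i>0\Big)\to1\Big\}.
$$

*(c) Suppose that $M$ is countable, or that there is a probability $\lambda$ for which each law in $\mathcal P_+\cup\mathcal P_-$ has a density in $\bigcup_{r>1}L^r(\lambda)$. Then two replicates suffice if and only if some rule is consistent at a single feature.*

*(d) For every $k\ge1$ there is a dominated model in which $k+1$ replicates suffice, but no rule using $k$ replicates is interior consistent.*

Part (b) assumes only Brown's single-feature hypothesis, with no moments. By Theorem 3(b), one replicate is not enough there. Part (c) says that, for discrete or $L^r$ models, two measurements per feature decide every property that unlimited measurements at one feature can decide. Part (d) shows that (c) does not extend to all dominated models.

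Finally, the output can be put in parametric form, and the criterion also settles the estimation of real properties.

**Corollary 1** *Suppose a full score list exists and $C^*\neq0$ almost everywhere. Let $\mathcal C_N$ be countable families with VC dimension $o(N/\log N)$ and $\inf_{C\in\mathcal C_N}\nu\{C\ne C^*\}\to0$. Build the list rule $C_N$ from $N$ samples. Give $N$ further samples weight $1$ and label $C_N(\phi_i)$. Then any minimizers $\hat C_N\in\mathcal C_N$ of (3) on these samples satisfy $\nu\{\hat C_N\ne C^*\}\to0$ almost surely.*

Countability serves only to ensure the measurability needed for the VC inequality.

**Corollary 2** *Let $\mathcal P$ be Borel and dominated, and let $p:\mathcal P\to\mathbb R$ be Borel. Some estimator converges in probability to $p(Q_\phi)$ in every problem if and only if, for all rationals $a<b$, the classes $\mathcal P_-=\{p\le a\}$ and $\mathcal P_+=\{p\ge b\}$ are countable unions of safe sets in the full version.*

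## 4 Application

We return to the packet network of [1]. In state $\phi$, a total of $T$ packets is sent and $\mu\sim\operatorname{Binomial}(T,p(\phi))$ are lost. The loss rate is an arbitrary measurable function into $[0,1]$. The class is $+1$ if $p(\phi)$ lies in a Borel set $A$, and $-1$ otherwise. For $A=[0,\tau)$ with $0<\tau<1$, we allow the rate to equal $\tau$ on a set of positive probability. Brown's statistic $T\tau-\mu$ has mean zero there, so his theorem does not cover these states.

At a single feature, a consistent rule can exist only if $A$ and its complement are both $F_\sigma$. Indeed, the probability $\pi_n(p)$ of answering $+1$ after $n$ measurements is a polynomial in $p$, and

$$
A=\bigcup_k\bigcap_{n\ge k}\{\pi_n\ge2/3\}.
$$

The complement is treated in the same way.

Take first $T=1$ and identify each law with its parameter. In the full version,

$$
H_t(\{p\})=[(1-t)p,\ (1-t)p+t],
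$$

which is a neighborhood of $p$ in $[0,1]$. Theorem 2 therefore requires both classes to be open. Hence **with one packet per state, full consistency is possible only for $A=\emptyset$ and $A=[0,1]$.** Interior consistency is possible for $A=[0,\tau)$, because $[\tau,1]$ and the sets $[0,\tau-1/j]$ are safe in that version.

Now take $T\ge2$. For $a\in[0,1]$, the statistic

$$
u_a(\mu)=\frac{\mu(\mu-1)}{T(T-1)}-2a\frac{\mu}{T}+a^2
$$

is the average of $(x_i-a)(x_j-a)$ over pairs of distinct packets, where $x_i$ indicates loss. It lies in $[-1,1]$ and has mean $(p-a)^2$. For a nonempty closed set $F$ contained in one class, form the clause with that label and the scores

$$
s_a=\tfrac12u_a-\tfrac14\operatorname{dist}(a,F)^2,\qquad a\in\mathbb Q\cap[0,1].\tag{6}
$$

It protects every $p\in F$ with $t=\frac12$. It rejects every $p\notin F$, as is seen by taking $a$ near $p$. Hence **with two or more packets per state, full consistency is possible exactly when $A$ and its complement are both $F_\sigma$.** This includes every finite union of intervals, with any choice of endpoints.

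## 5 Conclusion

In a dominated model, consistent classification across the feature space is possible exactly when each class splits into countably many pieces that avoid the other class after mixing, slight contamination and closure. Direct classifiers then suffice. For undominated models we have proved that a score list is sufficient, while the converse applies to their dominated submodels. We do not have an exact criterion in that case, and we have not addressed rates or computation.

## A Appendix: Proofs

### A.1 Theorem 1

Given a score list, put $b_{jl}=\inf_{Q'\in\mathcal K_{y_j}}Q's_{jl}$. For $k\ge2$ let

$$
F_{jk}=\{Q\in\mathcal P_{y_j}:(1-1/k)Qs_{jl}+b_{jl}/k\ge0\text{ for all }l\}.\tag{7}
$$

These sets are Borel. For $Q\in\mathcal P_{y_j}$ we have $Qs_{jl}\ge b_{jl}$, so protection with one $t$ implies protection with all smaller $t$. Thus the $F_{jk}$ with $y_j=y$ cover $\mathcal P_y$. The laws accepted by clause $j$ form a closed convex set, which contains $H_{1/k}(F_{jk})$ and misses $\mathcal P_{-y_j}$. So $F_{jk}$ is safe. This direction does not use domination.

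Conversely, regard the laws as elements of the separable space $L^1(\lambda)$, where $\lambda$ dominates the model. Let $F\subset\mathcal P_y$ be nonempty and safe with parameter $t$. For each $R\in\mathcal P_{-y}$, the Hahn–Banach theorem gives a bounded Borel $g$ with $Rg<\inf_{Q\in H_t(F)}Qg$. Subtracting this infimum and rescaling gives a score $s_R$ with

$$
Rs_R<0\le Qs_R\qquad\text{for all }Q\in H_t(F).
$$

The open sets $\{R':R's_R<0\}$ cover $\mathcal P_{-y}$, so countably many of them do. Their scores form a sound clause protecting every law in $F$. If $\mathcal P_{-y}$ is empty, use the zero score. One such clause for each set of the two covers gives a score list. ∎

### A.2 Theorem 2: consistency of the list rule

Fix a problem. Write $I_N=I_N(\phi)$, and let $\bar Q_N$ be the $\nu$-average of $Q_{\phi'}$ over $I_N$. For almost every $\phi$ the following hold.

(i) There is $c>0$ with $\nu(I_N)\ge cN^{-1/4}$ for all $N$.

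(ii) $\bar Q_Ns_{jl}\to Q_\phi s_{jl}$ for all $j,l$.

(iii) Whenever $Q_\phi\in F_{jk}$, the $\nu$-proportion of $I_N$ on which $Q_{\phi'}\in F_{jk}$ tends to $1$.

Facts (ii) and (iii) follow from martingale convergence along the dyadic partitions. For (i), fix a unit dyadic cube and $\gamma>0$. Its maximal dyadic subcubes with $\nu(I)<\gamma\operatorname{vol}(I)$ are disjoint, so their total mass is at most $\gamma$. Thus $\inf_N\nu(I_N)/\operatorname{vol}(I_N)>0$ almost everywhere. Also $\operatorname{vol}(I_N)\ge N^{-1/4}$.

Fix such a $\phi$. The sum in (5), divided by $N$, is an average of $N$ independent variables in $[-1,2]$, with mean $\nu(I_N)(\bar Q_Ns+\epsilon_N)$. By Hoeffding's inequality and (i), it deviates from this mean by $\nu(I_N)\epsilon_N$ or more with probability at most

$$
2\exp(-2c^2N^{1/4}/9).
$$

This remains summable after multiplication by $N^2$. So almost surely, for all large $N$ and all $j,l\le N$,

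$$
\bar Q_Ns_{jl}\ge0\ \Rightarrow\ B_{N,s_{jl}}(\phi)=+1,\qquad
\bar Q_Ns_{jl}\le-2\epsilon_N\ \Rightarrow\ B_{N,s_{jl}}(\phi)=-1.\tag{8}
$$

Suppose $C^*(\phi)=y\ne0$. In the interior version, suppose also that $\phi$ is interior. Choose $j,k$ with $y_j=y$ and $Q_\phi\in F_{jk}$. For large $N$, almost all laws in $I_N$ belong to $\mathcal K_y$. By (iii), a proportion at least $1-1/k$ of them belong to $F_{jk}\subset\mathcal K_y$. Hence, for all $l$ simultaneously,

$$
\bar Q_Ns_{jl}\ge(1-1/k)\inf_{Q\in F_{jk}}Qs_{jl}+b_{jl}/k\ge0.
$$

By (8), clause $j$ passes for all large $N$.

Each clause $i<j$ with label $-y$ is sound, so it has a score with $Q_\phi s_{il}<0$. By (ii) and (8), it fails for all large $N$. There are finitely many such clauses, so the rule eventually always outputs $y$. ∎

This proves the last assertion of Theorem 2 and the implication $4\Rightarrow1$. The implication $1\Rightarrow2$ is trivial, and $3\Leftrightarrow4$ is Theorem 1.

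### A.3 Theorem 2: necessity

It remains to prove $2\Rightarrow3$. By symmetry, suppose that $\mathcal P_+$ is not a countable union of safe sets. Step 1 is a standard reduction from descriptive set theory; compare [14]. Step 2 uses randomization on small cells, a familiar device in distribution-free lower bounds [15, 16].

**Step 1: a complete set with no safe neighborhood.** The laws dominated by $\lambda$ form a Polish space under total variation, and $\mathcal P_+$ is Borel in it. Every Borel subset of a Polish space carries a Polish topology finer than its relative topology [17, Theorem 13.1]. Adding total variation to a complete metric for this topology gives a complete separable metric $\rho$ on $\mathcal P_+$ with $\rho(Q,Q')\ge\|Q-Q'\|$.

Let $O$ be the union of all $\rho$-open sets that are countable unions of safe sets. By separability, $O$ is itself a countable union of safe sets. So $E=\mathcal P_+\setminus O$ is nonempty and $\rho$-complete. If a ball centered at $Q\in E$ met $E$ in a safe set, that ball would be a countable union of safe sets, and $Q$ would lie in $O$.

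Consequently, for every $Q\in E$ and $\delta\in(0,1)$, some $R\in\mathcal P_-$ is a total variation limit of finite mixtures

$$
\sum_i c_i\big[(1-\delta)Q_i+\delta Q_i'\big],\qquad Q_i\in E,\quad\rho(Q_i,Q)<\delta,\quad Q_i'\in\mathcal K_+.\tag{9}
$$

**Step 2: the induction.** Let $\nu$ be uniform on $[0,1)$. For $d>1$, replace every interval below by its product with $[0,1)^{d-1}$. Fix a rule that is consistent on step problems.

For a measurable assignment $q=(q_\phi)$ of laws to features, let $a_N(q)$ be the probability that the rule answers $-1$ at an independent feature. Coupling the samples gives

$$
|a_N(q)-a_N(q')|\le N\int\|q_\phi-q'_\phi\|\,d\phi.\tag{10}
$$

Fix $0<\eta<1/4$. We construct increasing sample sizes $N_k$, step functions $q^k$ with values in $\mathcal K_+$, and decreasing *active sets* $W_k$. Each $W_k$ is a finite union of intervals on which $q^k$ takes values in $E$. Start with $N_0=1$, $W_0=[0,1)$ and a constant $q^0\in E$.

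At stage $k$, put $\delta_k=\eta2^{-k}/N_{k-1}$. On each active interval where $q^{k-1}$ has a constant value $Q$, replace $Q$ by a law $R\in\mathcal P_-$ given by Step 1 with $\delta=\delta_k$. This defines a step problem $r$ in which almost every point of $W_{k-1}$ is interior and has class $-1$. By consistency, we can choose $N_k>N_{k-1}$ with

$$
a_{N_k}(r)\ge\nu(W_{k-1})-2^{-k}.
$$

Now replace each of these laws $R$ by a mixture (9) within distance $2^{-k}/N_k$. By (10), the resulting assignment $\tilde r$ satisfies

$$
a_{N_k}(\tilde r)\ge\nu(W_{k-1})-2\cdot2^{-k}.
$$

Cut the active intervals into finitely many cells of length at most $h$. Independently for each cell, draw one component of its mixture:

- With probability $(1-\delta_k)c_i$, assign $Q_i$ and keep the cell active.
- With probability $\delta_kc_i$, assign $Q_i'$ and make the cell inactive.

Outside $W_{k-1}$, retain $q^{k-1}$. Call the random step function $q$ and its active set $W$.

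Given training features of which no two share a cell, the law of the measurements, averaged over the draws, is exactly their law under $\tilde r$. Two features share a cell with probability at most $N_k^2h$. Therefore

$$
\mathbb E\,a_{N_k}(q)\ge a_{N_k}(\tilde r)-N_k^2h.
$$

The variable $\nu(W_{k-1}\setminus W)$ has mean at most $\delta_k$ and variance at most $h$. So it exceeds $2\delta_k$ with probability at most $h/\delta_k^2$. Choose $h$ with $N_k^2h+h/\delta_k^2\le2^{-k}$. Since $0\le a_{N_k}\le1$, some outcome $(q^k,W_k)$ of the draws satisfies both

$$
\nu(W_{k-1}\setminus W_k)\le2\delta_k,\qquad a_{N_k}(q^k)\ge\nu(W_{k-1})-3\cdot2^{-k}.\tag{11}
$$

On $W_k$ we have $\rho(q^k_\phi,q^{k-1}_\phi)<\delta_k$, and outside $W_{k-1}$ nothing has changed. Thus

$$
\int\|q^k_\phi-q^{k-1}_\phi\|\,d\phi\le3\delta_k.\tag{12}
$$

**Step 3: the limit.** Put $W_\infty=\bigcap_kW_k$. By (11), $\nu(W_\infty)\ge1-2\eta$. On $W_\infty$ the sequence $q^k_\phi$ is $\rho$-Cauchy, so it converges to a law in $E\subset\mathcal P_+$. Elsewhere it is eventually constant, with value in $\mathcal K_+$. The pointwise limit $q^\infty$ is measurable and defines a problem of the model.

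By (10) and (12),

$$
|a_{N_k}(q^\infty)-a_{N_k}(q^k)|\le3N_k\sum_{j>k}\delta_j\le3\cdot2^{-k}.
$$

Hence $a_{N_k}(q^\infty)\ge1-2\eta-6\cdot2^{-k}$. Every answer $-1$ on $W_\infty$ is an error, so the error probability at sample size $N_k$ is at least

$$
1-4\eta-6\cdot2^{-k}.
$$

In the interior version $\mathcal K_+=\mathcal P_+$, so $C^*\equiv+1$ and all these errors are counted. In both versions the rule is inconsistent. ∎

### A.4 Theorem 3

(a) We first show that the mean is weakly continuous on $\mathcal P$. Let $Q_n\to Q$ weakly within $\mathcal P$, and put $v_n=Q_n|z|$. If $v_n\ge1$, then $Q_nz^2\le2Bv_n^2$, and the Paley–Zygmund inequality gives

$$
Q_n\{|z|\ge v_n/2\}\ge\frac1{8B}.
$$

Tightness therefore bounds $v_n$. The second moments are then bounded, and $m(Q_n)\to m(Q)$ by uniform integrability.

So for each $Q\in\mathcal P_y$ there are finitely many bounded continuous functions $g_l$ and a number $\gamma>0$ such that

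$$
\{R:|Rg_l-Qg_l|\le\gamma\text{ for all }l\}
$$

misses $\mathcal P_{-y}$. After rescaling, the functions $\gamma\pm(g_l-Qg_l)$ are the scores of a sound clause with label $y$. There are finitely many of them and they are bounded, so the clause protects every law satisfying all the inequalities strictly. These laws form a weak neighborhood of $Q$. Countably many such neighborhoods cover $\mathcal P_y$, which gives a full score list.

(b) If $V(m)=O(m^2)$, the hypothesis of (a) holds. Otherwise we use rare large values, as in Bahadur and Savage [18]. Given $x\in\mathbb R$, $y=\pm1$ and $u\in(0,1)$, choose $m>|x|$ with $V(m)\ge4m^2/u$. Put $x'=x+(ym-x)/u$. The law

$$
(1-u)\delta_x+u\delta_{x'}\tag{13}
$$

has mean $ym$ and variance $(1-u)(ym-x)^2/u\le4m^2/u$. So it lies in $\mathcal P_y$.

For each $k\ge2$, (13) gives a law

$$
R_k=(1-1/k)\delta_1+(1/k)\delta_{x_k}\in\mathcal P_-.
$$

It also gives a sequence in $\mathcal P_+$ converging to $\delta_{x_k}$ in total variation. These laws, together with $\delta_1\in\mathcal P_+$, form a countable and hence dominated submodel. In its interior version, $R_k\in H_{1/k}(\{\delta_1\})$ for every $k$. Thus no safe set contains $\delta_1$, and Theorem 2 excludes an interior consistent rule. ∎

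### A.5 Theorem 4

The use of paired responses to reveal variation in a conditional law appears in [19, 20]. The statistic in (a) is the usual unbiased estimate of a squared distance between mean embeddings [21].

(a) Choose continuous functions $g_1,g_2,\dots:M\to[0,1]$ that determine weak convergence. Put

$$
\Psi(x)=(2^{-i}g_i(x))_{i\ge1}\in\ell^2,\qquad \Delta(Q,R)=\|Q\Psi-R\Psi\|_2.
$$

Then $\Delta$ is a separable metric for the weak topology. Let $F$ be a nonempty weakly closed set that misses $\mathcal P_{-y}$. For $R$ in a countable dense set of laws, define

$$
s_R(x,x')=\langle\Psi(x)-R\Psi,\ \Psi(x')-R\Psi\rangle-\tfrac12\Delta(R,F)^2 .
$$

Since $\sum_i4^{-i}=1/3$, this is a score on $M^2$. Independence gives

$$
Q^2s_R=\Delta(Q,R)^2-\tfrac12\Delta(R,F)^2.
$$

For $Q\in F$ and any law $Q'$, it follows that $\frac12Q^2s_R+\frac12(Q')^2s_R\ge0$. For $Q\notin F$, taking $R$ close to $Q$ gives $Q^2s_R<0$. So these scores form a sound clause with label $y$ that protects $Q^2$ for all $Q\in F$. The countable covers give a full score list.

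(b) By the portmanteau theorem, $Q\mapsto Q^n(y\sum_i z_i\ge0)$ is weakly upper semicontinuous. The sets

$$
\Big\{Q:Q^n\Big(y\sum_{i\le n}z_i\ge0\Big)\ge\tfrac23\text{ for all }n\ge k\Big\},\qquad k\ge1,
$$

are therefore weakly closed. They cover $\mathcal P_y$ and miss $\mathcal P_{-y}$, so (a) applies.

(c) If two replicates suffice, taking $\nu$ to be a point mass gives a single-feature rule. For the converse we verify the hypothesis of (a), along the lines of [10]. If $M$ is countable, give it the discrete topology.

Let $\psi_n:M^n\to[0,1]$ be the probability that the single-feature rule answers $y$. Let $F_k$ consist of the $Q\in\mathcal P_y$ with $Q^n\psi_n\ge2/3$ for all $n\ge k$. In the density case, also require $\|dQ/d\lambda\|_{1+1/k}\le k$. These sets cover $\mathcal P_y$.

Suppose that $Q_i\in F_k$ converge weakly to $R$. Then $Q_i^n\to R^n$ weakly, and we claim that $Q_i^n\psi_n\to R^n\psi_n$. For discrete $M$ this is immediate. In the density case, the densities of $Q_i^n$ have $L^{1+1/k}(\lambda^n)$ norm at most $k^n$. The claim follows by approximating $\psi_n$ by bounded continuous functions in $L^{k+1}(\lambda^n+R^n)$ and applying Hölder's inequality.

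Thus $R^n\psi_n\ge2/3$ for all $n\ge k$, so $R\notin\mathcal P_{-y}$. The weak closures of the $F_k$ satisfy the hypothesis of (a).

(d) We use the standard construction of $k$-wise independent variables from polynomials. Let $M_0=\prod_{i\ge i_0}\mathbb F_{2^i}^2$, with its uniform law $U$. For a polynomial $g$ of degree less than $k$ over $\mathbb F_{2^i}$, let $P_{i,g}$ be $U$ conditioned on coordinate $i$ lying on the graph of $g$. Let $\Pi$ be the countable set of these laws.

The values of a uniformly chosen $g$ at $k$ distinct points are independent and uniform. Hence

$$
\big\|\operatorname{average}_gP_{i,g}^k-U^k\big\|\le\tbinom k2\,2^{-i}.\tag{14}
$$

Let $Z\subset M_0^{k+1}$ be the event that, in some coordinate, all $k+1$ points lie on one such graph. Then $P^{k+1}(Z)=1$ for $P\in\Pi$. For $i_0$ large enough,

$$
U^{k+1}(Z)\le\sum_{i\ge i_0}\Big(\tbinom{k+1}2+1\Big)2^{-i}\le\tfrac14 .
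$$

On $M=\{1,2,\dots\}\times M_0$, take the model of all laws

$$
Q_\omega=\sum_{j\ge1}2^{-j}\,\delta_j\otimes\omega_j,\qquad \omega_j\in\Pi\cup\{U\}.
$$

The class is $+1$ if all $\omega_j\in\Pi$, and $-1$ otherwise. The model is dominated. With the product of discrete topologies, $\omega\mapsto Q_\omega$ is injective and continuous in total variation. Both classes are therefore Borel, being injective continuous images of Borel subsets of a Polish space [17, Theorem 15.1].

With $k+1$ replicates, let $s_j$ equal $\mathbf 1_Z-\frac12$ when all replicates fall in block $j$, and $0$ otherwise. Its mean, multiplied by $2^{j(k+1)}$, is $\frac12$ if $\omega_j\in\Pi$ and lies in $[-\frac12,-\frac14]$ if $\omega_j=U$. Take one positive clause containing all the $s_j$, and for each $j$ a negative clause containing only $-s_j$. These form a full score list, with $t=\frac13$.

With $k$ replicates, suppose that the positive class is a countable union of safe sets. By Baire's theorem in $\Pi^{\mathbb N}$, one of them, $F$, has parameters that are dense in a cylinder. By continuity, $H_t(F)$ contains $Q_\omega^k$ for every $\omega$ in that cylinder and every $t$.

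Fix such an $\omega$ and a coordinate $j$ that the cylinder leaves free. Replace $\omega_j$ by $P_{i,g}$, average the resulting laws $Q_\omega^k$ over $g$, and let $i\to\infty$. At most $k$ replicates fall in block $j$, so (14) shows that the averages converge to $Q_{\omega'}^k$, where $\omega'$ is $\omega$ with its $j$th entry replaced by $U$. This negative law lies in every $H_t(F)$, contradicting safety. Theorem 2 completes the proof. ∎

### A.6 The corollaries

For Corollary 1, condition on the first $N$ samples. Let $D_N$ be the largest difference between the empirical and true probabilities of $\{C\ne C_N\}$ over $C\in\mathcal C_N$. If $v_N$ is the VC dimension, the VC inequality [15, Chapters 12–13] gives

$$
P\{D_N>\epsilon\}\le8(N+1)^{v_N}e^{-N\epsilon^2/32}.
$$

So $D_N\to0$ almost surely. By minimality and the triangle inequality,

$$
\nu\{\hat C_N\ne C^*\}\le\inf_{C\in\mathcal C_N}\nu\{C\ne C^*\}+2\nu\{C_N\ne C^*\}+2D_N.
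$$

The middle term tends to zero almost surely by Theorem 2, Fubini's theorem and dominated convergence. ∎

For Corollary 2, thresholding a consistent estimator at $(a+b)/2$ gives a fully consistent rule. Necessity then follows from Theorem 2.

Conversely, enumerate the rational pairs $(a_i,b_i)$ and run a list rule for each. Read the answer $+1$ as "$p>a_i$" and the answer $-1$ as "$p<b_i$". At almost every feature, almost surely, the reading from each fixed pair is true for all large $N$. Take the largest $k\le N$ for which the first $k$ readings are compatible, and output the first rational, in a fixed enumeration, that satisfies them. Then $k\to\infty$.

Given $\epsilon>0$, choose one pair inside $(p(Q_\phi)-\epsilon,\,p(Q_\phi))$ and one inside $(p(Q_\phi),\,p(Q_\phi)+\epsilon)$. Their readings eventually force the output to lie within $\epsilon$ of $p(Q_\phi)$. ∎
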